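# THE EXACT ASYMPTOTIC COST OF SELECTING THE LOWEST-QUANTILE REGION OF A BLACK-BOX FUNCTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Partition-based methods for simulation optimization can rank regions by a quantile of the output. The nested partition algorithm of Linz, Huang, and Zabinsky converges in probability to the region with the lowest quantile, but has no rate or stopping guarantee. We determine the cost of selecting this region with error probability at most $\alpha$. For every fixed measurable black box, noisy or not, whose best region is separated from the others by a threshold, the optimal expected number of evaluations is $(T^*+o(1))\ln(1/\alpha)$ as $\alpha\to0$. The constant $T^*$ is explicit, and a modified nested partition algorithm attains it. Without noise, $T^*$ is linear in the reciprocals of the probability gaps, whereas ranking-and-selection methods pay their squares. For separated noise-free functions and a fixed budget, we obtain an error probability that decays faster than every exponential, and show that no better rate holds for all such functions.

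## 1 INTRODUCTION

Users of a simulation model often want a region rich in good designs, together with some assurance that the right region was chosen. When nothing is known about the structure of the model, that assurance must be paid for in evaluations. The nested partition framework (Shi and Ólafsson 2000) is a natural setting in which to ask how many are needed.

Linz, Huang, and Zabinsky (2016) rank regions by estimated $\delta$-quantiles and divide the samples by optimal computing budget allocation (OCBA). They prove that the most promising region converges in probability to the unbranchable region with the lowest quantile. For a Lipschitz function and small $\delta$, this region contains the global minimizer.

Sharper guarantees follow by treating each region as an arm of a bandit. Szörényi et al. (2015), Nikolakakis et al. (2021), and Howard and Ramdas (2022) bound the cost of finding the best quantile in terms of inverse squared gaps. Agrawal, Koolen, and Juneja (2021) attain the optimal bandit constant as the error probability tends to zero. Shin, Broadie, and Zeevi (2022) optimize the exponential decay of the error under a fixed budget. Used in this way, all these methods are *blind*: they sample a region uniformly and ignore where in it the point fell. Locations are exploited by Jin, Fu, and Xiong (2003) and Gu and Rey (2024), who estimate a single quantile under regularity assumptions.

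We show that locations can be exploited with no regularity at all, and we find the exact limit of what they offer. The results are as follows.

- A modified nested partition algorithm stops with a wrong region with probability at most $\alpha$, on every black box. If the best region is separated in the sense of Section 2, the algorithm converges to it almost surely and has expected cost at most $(T^*+o(1))\ln(1/\alpha)$ as $\alpha\to0$ (Theorem 1).
- If one region has strictly the smallest essential infimum, the algorithm finds it for small $\delta$, without continuity and also under Gaussian noise (Theorem 2).
- No procedure with the same error guarantee improves on $T^*$. At a noise-free Lipschitz function, this holds even if the guarantee is required only for Lipschitz functions, with no bound on the constant (Theorem 3).
- The constant $T^*$ never exceeds the best blind constant. Without noise and for fixed $\delta$, it has order $\sum1/\gamma$ in the probability gaps $\gamma$, while blind methods need order $\sum1/\gamma^2$ (Theorem 4).
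- For separated noise-free functions, the fixed-budget error can be made superexponentially small, and in general no more than that (Theorem 5).

The closest work is that of Agrawal, Koolen, and Juneja (2021), and that of Russac et al. (2021), who choose among finitely many subpopulations when comparing parametric means. The max-min form of $T^*$ and the change-of-measure method come from Chernoff (1959) and Garivier and Kaufmann (2016). Lower bounds by random fine-scale perturbation go back to Bakhvalov (1959). The contrast between $1/\gamma$ and $1/\gamma^2$ is familiar in election audits, where checking ballots against given records is cheaper than polling them (Lindeman and Stark 2012). In our problem no records are given, and they must be learned from an arbitrary measurable function.

## 2 BASIC MODEL AND ALGORITHM

Let $S\subset\mathbb R^n$ be compact with positive volume. Integrals are taken with respect to the uniform probability measure $\mathbf v$ on $S$, and $E_\sigma$ denotes the average over a set $\sigma$. The set $\Sigma_{max}$ of unbranchable regions partitions $S$ into $R\ge2$ Borel sets of equal volume.

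For sampling purposes we continue the branching below these regions. Let $\Pi_0=\Sigma_{max}$, and obtain $\Pi_{r+1}$ by splitting each cell of $\Pi_r$ into $M\ge2$ Borel cells of equal volume. We assume that the largest cell diameter tends to zero, as it does when boxes are cut along a longest side. Let $A_r$ be the operator that averages a function over each cell of $\Pi_r$.

A *black box* $P$ is a measurable family of distributions $(P_x)_{x\in S}$ on $\mathbb R$. An evaluation at $x$ returns an independent draw $Y\sim P_x$. The box is *noise-free* if $Y=f(x)$ for a Borel function $f$, which is the case studied by Linz, Huang, and Zabinsky (2016). Fix $0<\delta<1$, put $\bar\delta=\min(\delta,1-\delta)$, and define
$$p_t(x)=P_x(Y\le t),\qquad F_\sigma(t)=E_\sigma p_t,\qquad y(\delta,\sigma)=\min\{t:F_\sigma(t)\ge\delta\}.$$
Averaging $P_x$ over each cell of $\Pi_r$ gives a black box $P^r$ with the same functions $F_\sigma$.

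A region of $\Sigma_{max}$ is *best* if it minimizes $y(\delta,\sigma)$. A unique best region is denoted $\sigma^*$. The box is *separated* if, for some $t_0$,
$$F_{\sigma^*}(t_0)>\delta>F_\sigma(t_0)\qquad\text{for all }\sigma\ne\sigma^*.\tag{1}$$
The convergence proof of Linz, Huang, and Zabinsky uses uniqueness of $\sigma^*$ and consistency of the sample quantile. Consistency in $\sigma^*$ means that $F_{\sigma^*}(t)>\delta$ for all $t>y(\delta,\sigma^*)$, so these conditions imply (1).

A *procedure* chooses evaluation points adaptively, possibly at random, stops after $\tau$ evaluations, and returns a region $\sigma^B$. It is *$\alpha$-correct* on a class of boxes if, on each of them, the probability of stopping with a region that is not best is at most $\alpha$.

Let $\mathrm{kl}(p,q)$ be the relative entropy between Bernoulli distributions, and use the convention $0\cdot\infty=0$. For an integrable $m\ge0$, a Borel function $p$ with values in $[0,1]$, and regions $\sigma,b\in\Sigma_{max}$, define
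$$J_\sigma(p,d,m)=\inf\Big\{\int_\sigma m\,\mathrm{kl}(p,q)\ :\ q:\sigma\to[0,1]\text{ Borel},\ E_\sigma q\le d\Big\},$$
$$G_b(P,m)=\min_{\sigma\ne b}\ \inf_{t\in\mathbb R}\ \big[J_b(p_t,\delta,m)+J_\sigma(1-p_t,1-\delta,m)\big].\tag{2}$$
Equivalently, $G_b(P,m)$ is the infimum of $\int_{b\cup\sigma}m\,\mathrm{kl}(p_t,q)$ over all $\sigma\ne b$, $t$, and $q$ satisfying
$$E_bq\le\delta\le E_\sigma q.\tag{3}$$
It measures the evidence that sampling with intensity $m$ gives against the cheapest way of displacing $b$. It is nondecreasing, concave, and positively homogeneous in $m$. If $b$ is not best, then $G_b(P,m)=0$: take $\sigma$ best, $t=y(\delta,\sigma)$, and $q=p_t$.

Call $m$ a *density* if $\int m=1$. When $\sigma^*$ is unique, set
$$\Gamma=\sup_{m\text{ a density}}G_{\sigma^*}(P,m),\qquad T^*=T^*(P)=1/\Gamma.\tag{4}$$
Separated boxes have $T^*<\infty$. To see this, take $m\equiv1$ and apply Jensen's inequality to the first term of (2) when $t\ge t_0$, and to the second when $t<t_0$. This gives $\Gamma\ge\min_\sigma\mathrm{kl}(F_\sigma(t_0),\delta)/R>0$.

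The algorithm below keeps every unbranchable region in contention and uses the nested partition to learn where to sample inside each one.

**Stratified Quantile-based Nested Partition Algorithm**

**STEP 0 Initialize:** Choose $\delta$ and $\alpha$. Set $k=1$ and $Z_0(b)=0$ for all $b\in\Sigma_{max}$.

**STEP 1 Partition:** Use as strata the cells of $\Pi_{r(k)}$, where $r(k)=\lfloor\log_Mk\rfloor$. There are at most $Rk$ strata.

**STEP 2 Pilot:** Evaluate $k$ independent uniform points in each stratum. Let $\tilde P_k$ be the black box that equals, on each stratum, the empirical distribution of these outputs.

**STEP 3 Rank and Allocate:** Choose $(\sigma^B(k),m_k)$ to maximize $G_b(\tilde P_k,m)$ over regions $b$ and densities $m$ that are constant on strata.

**STEP 4 Sample:** In each stratum $c$, evaluate $N_c=k+\lceil Rk^3\int_cm_k\rceil$ new independent uniform points. Let $\hat P_k$ be the empirical black box of these new outputs, and let $\nu_k=N_c/\mathbf v(c)$ on $c$.

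**STEP 5 Stopping Condition:** For every $b$, set
$$Z_k(b)=Z_{k-1}(b)+G_b(\hat P_k,\nu_k)-\sum_c\ln(N_c+1).$$
If $Z_k(\sigma^B(k))\ge\ln(R/\alpha)$, return $\sigma^B(k)$. Otherwise increase $k$ by one and return to Step 1.

Whenever the maximum in Step 3 is positive, $\sigma^B(k)$ has the lowest estimated quantile. For an empirical box only finitely many $t$ matter, and by Jensen's inequality $q$ may be taken constant on strata. Step 3 therefore consists of finite-dimensional concave programs, which take the place of OCBA.

## 3 ASYMPTOTIC ANALYSIS

We first show that $G_b$ is stable, with a bound that does not depend on the number of strata or on any smoothness. Put $c_\delta=10+4\ln(1/\bar\delta)$.

**Lemma 1** Let $m,m'$ be densities, let $d\in\{\delta,1-\delta\}$, and suppose that $\int m|p-p'|+\int|m-m'|\le\eta$. Then
$$|J_\sigma(p,d,m)-J_\sigma(p',d,m')|\le c_\delta\sqrt\eta/2.$$
Hence $|G_b(P,m)-G_b(P',m')|\le c_\delta\sqrt\eta$ if the hypothesis holds for $p_t,p'_t$ at every $t$.

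*Proof.* The choice $q\equiv d$ shows that both values of $J_\sigma$ lie in $[0,\ln(1/\bar\delta)]$. This settles the case $\eta>1/2$, so let $0<\eta\le1/2$.

If $q$ is feasible, so is $\bar q=(1-\eta)q+\eta d$. Since $\bar q\ge(1-\eta)q$ and $1-\bar q\ge(1-\eta)(1-q)$, we have
$$\mathrm{kl}(u,\bar q)\le\mathrm{kl}(u,q)+2\eta\qquad\text{for all }u\in[0,1].\tag{5}$$
Let $\Lambda=\ln(1/(\eta\bar\delta))$. Both $\bar q$ and $1-\bar q$ are at least $e^{-\Lambda}$. Thus $\mathrm{kl}(u,\bar q)$ lies in $[0,\Lambda]$, and it equals an affine function of $u$ with slope at most $\Lambda$ in absolute value, minus the binary entropy $h(u)$. We have $|h(u)-h(u')|\le h(|u-u'|)\le2\sqrt{|u-u'|}$. The Cauchy–Schwarz inequality then gives
$$\Big|\int_\sigma m\,\mathrm{kl}(p,\bar q)-\int_\sigma m'\,\mathrm{kl}(p',\bar q)\Big|\le\Lambda\eta+2\sqrt\eta.$$
Together with (5), this bounds the difference of the infima by $2\eta+\Lambda\eta+2\sqrt\eta\le(5+\ln(1/\bar\delta))\sqrt\eta$. □

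In particular, the maximum in Step 3 is attained. Let $\Gamma_r$ be the maximum of $G_{\sigma^*}(P^r,m)$ over densities that are constant on the cells of $\Pi_r$.

**Lemma 2** If $\sigma^*$ is unique, then $\liminf_{r\to\infty}\Gamma_r\ge\Gamma$.

*Proof.* The operators $A_r$ are contractions on $L^1$, and $A_ru\to u$ uniformly for continuous $u$. Hence $A_ru\to u$ in $L^1$ for all $u\in L^1$, uniformly on totally bounded sets. Monotonicity in $t$ gives $\|p_t-p_{t'}\|_1=|\int p_t-\int p_{t'}|$, so the family $\{p_t\}$ is totally bounded. For a density $m$ and any $a>0$,
$$\sup_t\int m|p_t-A_rp_t|\le a\sup_t\|p_t-A_rp_t\|_1+\int_{\{m>a\}}m.$$
Letting $r\to\infty$ and then $a\to\infty$ shows that the left side tends to zero. By Lemma 1, $G_{\sigma^*}(P^r,A_rm)\to G_{\sigma^*}(P,m)$. Now take the supremum over $m$. □

**Theorem 1** The algorithm is $\alpha$-correct on the class of all black boxes. Suppose in addition that $\sigma^*$ is unique and $T^*<\infty$, as is true of every separated box. If the stopping condition is ignored, then almost surely $\sigma^B(k)=\sigma^*$ for all large $k$. With the stopping condition in force,
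$$\limsup_{\alpha\to0}\frac{E\tau}{\ln(1/\alpha)}\le T^*.$$

*Proof.* Consider the iterations continued forever. Their law does not depend on $\alpha$.

*Correctness.* Let $b$ be a region that is not best, let $\sigma$ be best, and put $t=y(\delta,\sigma)$. Then $q=A_{r(k)}p_t$ satisfies (3). Write $q_c$ for its value on stratum $c$, and $\hat p_c$ for the fraction of Step 4 outputs in $c$ that are at most $t$. Then
$$G_b(\hat P_k,\nu_k)\le\sum_cN_c\,\mathrm{kl}(\hat p_c,q_c).$$
Given everything before Step 4, the counts $N_c\hat p_c$ are independent binomial variables with parameters $N_c$ and $q_c$. For a binomial proportion $\hat p$ with parameters $N$ and $q$,
$$Ee^{N\mathrm{kl}(\hat p,q)}\le\sum_{j=0}^N\binom Nj\Big(\frac jN\Big)^j\Big(1-\frac jN\Big)^{N-j}\le N+1.$$
So $e^{Z_k(b)}$ is a nonnegative supermartingale starting at 1. By Ville's maximal inequality, it ever reaches $R/\alpha$ with probability at most $\alpha/R$. Summing over $b$ proves correctness.

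*Convergence.* Let $\mathcal E_k$ be the event that, in every stratum, the empirical distribution functions of Steps 2 and 4 are both uniformly within $k^{-1/4}$ of the true one. For $N$ independent observations, a uniform deviation above $\eta$ has probability at most $2e^{-2N\eta^2}$ (Massart 1990). Therefore
$$\Pr(\mathcal E_k^c)\le4Rk\,e^{-2\sqrt k}.\tag{6}$$
Put $\epsilon_k=c_\delta k^{-1/8}$. On $\mathcal E_k$, Lemma 1 places both $G_b(\tilde P_k,m)$ and $G_b(\hat P_k,m)$ within $\epsilon_k$ of $G_b(P^{r(k)},m)$, for all $b$ and all densities $m$. The last quantity is zero for $b\ne\sigma^*$. Thus, on $\mathcal E_k$ and provided that $\Gamma_{r(k)}>2\epsilon_k$,
$$\sigma^B(k)=\sigma^*\qquad\text{and}\qquad G_{\sigma^*}(\hat P_k,m_k)\ge\Gamma_{r(k)}-3\epsilon_k.\tag{7}$$
Lemma 2, (6), and the Borel–Cantelli lemma give almost sure convergence.

*Cost.* Let $B_k$ be the number of evaluations in iteration $k$, and let $\tau_k=B_1+\dots+B_k$. Then $Rk^3\le B_k\le Rk(k+1)^2\le4Rk^3$. Fix $0<g<\Gamma$.

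We have $\nu_k\ge Rk^3m_k$, and the penalty in Step 5 is at most $Rk\ln(Rk^3+k+2)$. By (7) and Lemma 2, there is a deterministic $k_1$ such that, for $k>k_1$ and on $\mathcal E_k$, we have $\sigma^B(k)=\sigma^*$ and $Z_k(\sigma^*)-Z_{k-1}(\sigma^*)\ge gB_k$. In every iteration this increment is at least $-B_k$, because $\ln(N_c+1)\le N_c$.

Let $\kappa$ be the maximum of $k_1$ and all $k$ for which $\mathcal E_k$ fails. By (6), $E\kappa^4<\infty$, so $E\tau_\kappa<\infty$. For $k>\kappa$ we have $Z_k(\sigma^*)\ge g\tau_k-(1+g)\tau_\kappa$. Hence every iteration $k$ at which the stopping condition fails satisfies
$$\tau_k\le U:=\frac{\ln(R/\alpha)+(1+g)\tau_\kappa}{g}.$$
For $k\le\kappa$ this inequality is immediate.

The algorithm therefore stops at a finite iteration $K$, and $R(K-1)^4/4\le\tau_{K-1}\le U$. It follows that
$$\tau\le U+4R\big(1+(2U)^{1/4}\big)^3.$$
Since $EU=g^{-1}\ln(1/\alpha)+O(1)$, Jensen's inequality gives $E\tau\le(g^{-1}+o(1))\ln(1/\alpha)$. Let $g\uparrow\Gamma$. □

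We next turn to global optimization. For a Borel function $f$, let $e_\sigma$ be its essential infimum on $\sigma$.

**Theorem 2** Suppose that a region $\sigma_1$ satisfies $e_{\sigma_1}<\underline e:=\min_{\sigma\ne\sigma_1}e_\sigma$. Let $\delta^*>0$ be the fraction of $\sigma_1$ on which $f<\underline e$. For every $\delta<\delta^*$, the noise-free box $f$ is separated with $\sigma^*=\sigma_1$, so Theorem 1 applies. If independent $N(0,a^2)$ noise is added to the outputs, the same conclusion holds for all sufficiently small $\delta$.

*Proof.* Without noise, a threshold $t_0$ slightly below $\underline e$ has $F_{\sigma_1}(t_0)>\delta$, and $F_\sigma(t_0)=0$ for all other $\sigma$.

With noise, choose $e'<\underline e$ such that $f\le e'$ on a fraction $\rho>0$ of $\sigma_1$. Define $t_0$ by $\Phi((t_0-\underline e)/a)=\delta/2$, where $\Phi$ is the standard normal distribution function. Then $F_\sigma(t_0)\le\delta/2$ for $\sigma\ne\sigma_1$, while $F_{\sigma_1}(t_0)\ge\rho\,\Phi((t_0-e')/a)$. As $\delta\to0$, we have $t_0\to-\infty$ and $\Phi((t_0-e')/a)/\Phi((t_0-\underline e)/a)\to\infty$. So (1) holds for small $\delta$. □

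For continuous $f$ on box-shaped regions, the hypothesis says that the two smallest regional minima differ. This condition is also used in the proof by Linz, Huang, and Zabinsky (2016), and it makes $\sigma_1$ the region containing the global minimizers.

## 4 OPTIMAL BUDGETING

We now show that no placement of evaluations improves on Theorem 1.

**Theorem 3** Let $P$ have a unique best region, and let $0<\alpha<1/2$. Then
$$E_P\tau\ge T^*(P)\,\mathrm{kl}(1-\alpha,\alpha)$$
in each of the following cases:

(a) the procedure is $\alpha$-correct on all black boxes;

(b) $P$ is noise-free, and the procedure is $\alpha$-correct on all noise-free boxes;

(c) $P$ is a noise-free Lipschitz function, and the procedure is $\alpha$-correct on all noise-free Lipschitz functions, whatever their constants.

Since $\mathrm{kl}(1-\alpha,\alpha)\sim\ln(1/\alpha)$, the upper limit in Theorem 1 is a limit and equals $T^*$.

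*Proof.* We may assume that $E_P\tau<\infty$. Let $\mu(D)$ be the expected number of evaluations in a set $D$ under $P$. Decompose $\mu$ into a part $m\,d\mathbf v$ and a part carried by a Borel set $O$ of volume zero. Since $G_{\sigma^*}(P,m)\le\Gamma\int m\le\Gamma E_P\tau$, it suffices to prove
$$\int_{\sigma^*\cup\sigma}m\,\mathrm{kl}(p_t,q)\ge\mathrm{kl}(1-\alpha,\alpha)\tag{8}$$
for all $\sigma\ne\sigma^*$, $t$, and $q$ satisfying (3) with $b=\sigma^*$.

Mix $q$, with a small weight, with the constant $\delta/2$ on $\sigma^*$ and the constant $(1+\delta)/2$ on $\sigma$. As in (5), this raises the left side of (8) by an arbitrarily small amount. We may therefore assume that $0<q<1$ and $E_{\sigma^*}q<\delta<E_\sigma q$.

Put $W=(\sigma^*\cup\sigma)\setminus O$. Define a black box $Q$ by $Q_x=P_x$ outside $W$, and
$$Q_x=q(x)P_x(\,\cdot\mid Y\le t)+(1-q(x))P_x(\,\cdot\mid Y>t)\qquad\text{for }x\in W.$$
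If a conditioning event has probability zero, use a point mass at $t$ in the first term, or at $t+1$ in the second. Then $\mathrm{KL}(P_x\|Q_x)=\mathrm{kl}(p_t(x),q(x))$ on $W$. Under $Q$ we have $y(\delta,\sigma)\le t<y(\delta,\sigma^*)$, so $\sigma^*$ is not best.

Let $\mathcal D_N$ be the event that the procedure returns $\sigma^*$ within $N$ evaluations. Apply the chain rule for relative entropy to the first $\min(\tau,N)$ evaluations, and then the data-processing inequality. This gives
$$\int_{\sigma^*\cup\sigma}m\,\mathrm{kl}(p_t,q)=\int\mathrm{KL}(P_x\|Q_x)\,d\mu(x)\ge\mathrm{kl}\big({\Pr}_P(\mathcal D_N),{\Pr}_Q(\mathcal D_N)\big).\tag{9}$$
Here $\lim_N\Pr_P(\mathcal D_N)\ge1-\alpha$. So (8) follows once we know that $\Pr_Q(\mathcal D_N)\le\alpha$ for every $N$. In case (a), this is the hypothesis.

*Case (b).* Let $P$ be given by $f$. Give $Q$ a memory, so that a repeated evaluation at the same point returns the earlier output. Repeated evaluations contribute nothing to the chain rule, so (9) remains valid. We show that random noise-free functions imitate this oracle.

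For $u\in[0,1]$, define
$$\varphi(x,u)=\begin{cases}t&\text{if }x\in W,\ u\le q(x),\ f(x)>t,\\ t+1&\text{if }x\in W,\ u>q(x),\ f(x)\le t,\\ f(x)&\text{otherwise.}\end{cases}$$
If $V$ is uniform on $[0,1]$, then $\varphi(x,V)\sim Q_x$. Attach independent uniform variables $V_c$ to the cells of $\Pi_r$, and put $f_r(x)=\varphi(x,V_c)$ for $x\in c$.

The fraction of $\sigma$ on which $f_r\le t$ is an average of $M^r$ independent variables in $[0,1]$, and its mean is $E_\sigma q$. The same holds for $\sigma^*$. With probability tending to one, $f_r$ therefore satisfies
$$E_{\sigma^*}\mathbf 1\{f_r\le t\}<\delta<E_\sigma\mathbf 1\{f_r\le t\}.\tag{10}$$
For each realization satisfying (10), correctness gives $\Pr_{f_r}(\mathcal D_N)\le\alpha$.

Couple the runs on $Q$ and on $f_r$ by using the same internal randomness and the same sequence of uniform variables. The first run takes a new variable at each new point, and the second takes one at each new cell. They agree for $N$ evaluations unless the first run visits two distinct points of one cell. The law of the first run does not depend on $r$, and the cell diameters tend to zero, so this event has probability tending to zero. Letting $r\to\infty$ gives $\Pr_Q(\mathcal D_N)\le\alpha$.

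*Case (c).* We only need to justify $\Pr_{f_r}(\mathcal D_N)\le\alpha$ for a fixed realization satisfying (10). There is a partition of $S$ into three Borel sets on which $f_r$ equals $f$, $t$, and $t+1$, respectively. Let $\mu'$ be the sum of $\mathbf v$ and the expected counting measure of the first $\min(\tau,N)$ evaluation points under $f_r$.

By inner regularity, the three sets have compact subsets whose union $C$ satisfies $\mu'(S\setminus C)<\epsilon$. These compact sets are at positive distance from one another, and $f$ is bounded and Lipschitz. Hence $f_r$ is Lipschitz on $C$. If $\ell$ is its constant there, then
$$f'(x)=\min_{z\in C}\{f_r(z)+\ell\|x-z\|\}$$
is a Lipschitz function on $S$ that agrees with $f_r$ on $C$.

For small $\epsilon$, the function $f'$ also satisfies (10), so $\Pr_{f'}(\mathcal D_N)\le\alpha$. The first $N$ steps of the runs on $f_r$ and $f'$ differ with probability at most $\epsilon$. Let $\epsilon\to0$. □

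A blind procedure draws each point uniformly from a region of $\Sigma_{max}$ of its choice, and then uses only that region and the output. It behaves identically on $P$ and on $P^0$. By Theorem 3(a), a blind procedure that is $\alpha$-correct on all boxes therefore costs at least $T^*(P^0)\,\mathrm{kl}(1-\alpha,\alpha)$ on $P$.

To compare the two constants, set
$$(\pi_\sigma^t(x),d_\sigma)=\begin{cases}(P_x(Y\le t),\ \delta)&\text{if }\sigma=\sigma^*,\\ (P_x(Y\ge t),\ 1-\delta)&\text{otherwise.}\end{cases}$$
Define the probability gap and the noise level of a region by
$$\gamma_\sigma(t)=E_\sigma\pi_\sigma^t-d_\sigma,\qquad s_\sigma(t)=E_\sigma\sqrt{\pi_\sigma^t(1-\pi_\sigma^t)}.$$
In the next theorem, sums run over $\Sigma_{max}$ and infima run over those $t$ at which all gaps are positive. An empty infimum is $\infty$.

**Theorem 4** Let $P$ have a unique best region.

(a) We have $\bar\delta H/12\le T^*(P)\le4H$, where
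$$H=\inf_t\sum_\sigma\Big(\frac1{\gamma_\sigma(t)}+\frac{s_\sigma(t)^2}{\gamma_\sigma(t)^2}\Big).$$

(b) If $P$ is noise-free, then $H_0/2\le T^*(P)\le H_0$, where
$$H_0=\inf_t\sum_\sigma\frac1{\ln(1+\gamma_\sigma(t)/d_\sigma)}\le\inf_t\sum_\sigma\frac1{\gamma_\sigma(t)}.$$

(c) The blind constant satisfies $T^*(P^0)\ge T^*(P)$ and
$$T^*(P^0)\ge\frac{\delta(1-\delta)}2\inf_t\sum_\sigma\frac1{\gamma_\sigma(t)^2}.$$

*Proof.* Let $I_\sigma(t)$ be the supremum of $J_\sigma(\pi_\sigma^t,d_\sigma,m)$ over densities supported on $\sigma$. It vanishes when $\gamma_\sigma(t)\le0$. We first show that
$$\frac12\inf_t\sum_\sigma\frac1{I_\sigma(t)}\le T^*\le\inf_t\sum_\sigma\frac1{I_\sigma(t)}.\tag{11}$$
Note that $J_\sigma$ is nondecreasing in its first argument. Indeed, if $p\le p'$ and $q$ is feasible, then $\min(p,q)$ is feasible and $\mathrm{kl}(p,\min(p,q))\le\mathrm{kl}(p',q)$.

For the upper bound, fix $t_0$ and densities $m_\sigma$ on $\sigma$ with $j_\sigma=J_\sigma(\pi_\sigma^{t_0},d_\sigma,m_\sigma)>0$. Let $m$ be the density proportional to $\sum_\sigma m_\sigma/j_\sigma$. If $t\ge t_0$, then $p_t\ge\pi_{\sigma^*}^{t_0}$. If $t<t_0$, then $1-p_t\ge\pi_\sigma^{t_0}$ for $\sigma\ne\sigma^*$. In either case, one term of (2) is at least $(\sum_\sigma1/j_\sigma)^{-1}$. Optimizing over $t_0$ and the $m_\sigma$ proves the upper bound.

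For the lower bound, take a density $m$ with $g=G_{\sigma^*}(P,m)>0$. The function $t\mapsto J_{\sigma^*}(p_t,\delta,m)$ is nondecreasing, and it is right-continuous by Lemma 1 and dominated convergence. It is zero for very negative $t$. It is at least $g$ for large $t$, where the second term of (2) vanishes. So there is a least $t_0$ at which it is at least $g/2$.

For $t<t_0$ and $\sigma\ne\sigma^*$, the second term of (2) exceeds $g/2$. Letting $t\uparrow t_0$ and using Lemma 1 gives $J_\sigma(\pi_\sigma^{t_0},d_\sigma,m)\ge g/2$. Thus $I_\sigma(t_0)\int_\sigma m\ge g/2$ for every region, including $\sigma^*$. Summing gives $\sum_\sigma1/I_\sigma(t_0)\le2/g$, which proves (11).

It remains to estimate $I=I_\sigma(t)$ when $\gamma>0$. We drop the indices. The function $q=\pi d/(d+\gamma)$ is feasible and has $\mathrm{kl}(\pi,q)\le\ln(1+\gamma/d)$ everywhere. Hence
$$I\le\ln(1+\gamma/d)\le\gamma/\bar\delta.\tag{12}$$

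*Part (b).* Here $\pi$ is an indicator. Take $m$ uniform on $\sigma\cap\{\pi=1\}$. A feasible $q$ has mean at most $d/(d+\gamma)$ on this set, so Jensen's inequality and (12) give $I=\ln(1+\gamma/d)$. This is at least $\gamma/(d+\gamma)\ge\gamma$. Now apply (11).

*Part (a).* By (11), it suffices to show that
$$\frac{\gamma^2}{4(\gamma+s^2)}\le I\le\frac{6\gamma^2}{\bar\delta(\gamma+s^2)}.\tag{13}$$
If $s^2<2\gamma$, the upper bound follows from (12). Otherwise put $\theta=2\gamma/s$ and
$$q=\pi-\min\{\pi/2,\ \theta\sqrt{\pi(1-\pi)}\}.$$
Since $\theta\sqrt\pi-\pi/2\le\theta^2/2$, we have $E_\sigma(\pi-q)\ge\theta s-\theta^2/2\ge\gamma$, so $q$ is feasible. Where $\pi\in\{0,1\}$, we have $q=\pi$. Elsewhere,
$$\mathrm{kl}(\pi,q)\le\frac{(\pi-q)^2}{q(1-q)}\le2\theta^2\le\frac{12\gamma^2}{\gamma+s^2}.$$
As $\bar\delta\le1/2$, the upper bound in (13) follows.

For the lower bound, write $\mathrm{kl}(\pi,q)$ as the integral of $|\pi-u|/(u(1-u))$ over the interval between $q$ and $\pi$. On this interval $u(1-u)\le\pi(1-\pi)+|\pi-q|$, so
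$$(\pi-q)^2\le2\,\mathrm{kl}(\pi,q)\big(\pi(1-\pi)+|\pi-q|\big).$$
Let $w=(1+\sqrt{\pi(1-\pi)}/s)/2$, or $w=1$ if $s=0$. Then $E_\sigma w=1$. Every feasible $q$ has $z:=E_\sigma|\pi-q|\ge\gamma$, and the Cauchy–Schwarz inequality gives
$$z^2\le E_\sigma[w\,\mathrm{kl}(\pi,q)]\cdot E_\sigma\frac{2(\pi(1-\pi)+|\pi-q|)}w\le4(s^2+z)\,E_\sigma[w\,\mathrm{kl}(\pi,q)].$$
Since $z^2/(s^2+z)$ increases with $z$, the density $Rw$ on $\sigma$ proves the lower bound in (13).

*Part (c).* Let $p$ have mean $F$ on $\sigma$. Put $i=\mathrm{kl}(F,d)$ if $F>d$, and $i=0$ otherwise. A constant choice of $q$ and Jensen's inequality give, respectively,
$$J_\sigma(A_0p,d,m)\le i\int_\sigma m\le J_\sigma(p,d,A_0m).$$
Hence $G_{\sigma^*}(P^0,m)\le G_{\sigma^*}(P,A_0m)$, and so $T^*(P^0)\ge T^*(P)$. The box $P^0$ has the same gaps as $P$, and for it the first inequality gives $I\le\mathrm{kl}(d+\gamma,d)\le\gamma^2/(\delta(1-\delta))$. Apply (11) to $P^0$. □

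Thus inverse squared gaps enter the optimal cost only through the simulation noise. Variation of the function within a region, however irregular, does not produce them.

Finally, consider a fixed budget of $N$ evaluations. Suppose that the outputs of $\sigma^*$ and another region $\sigma$ overlap, in the sense that $\beta=\min\{1-F_{\sigma^*}(t),F_\sigma(t)\}>0$ for some $t$. Under any blind allocation that samples both regions, ranking by sample quantiles errs with probability at least $\beta^N$. This is because all outputs from $\sigma^*$ may exceed $t$ while none from $\sigma$ does.

The following *stratified rule* avoids this barrier. Take the largest $r$ with $L=RM^r\le N$, evaluate one independent uniform point in each cell of $\Pi_r$, and return a region with the lowest sample $\delta$-quantile. Jin, Fu, and Xiong (2003) showed, under regularity assumptions, that a stratified quantile estimator eventually has zero probability of a fixed error. The next theorem settles what is possible under measurability alone.

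**Theorem 5** (a) For every separated noise-free $f$, the stratified rule satisfies
$$\frac1N\ln\Pr(\sigma^B\ne\sigma^*)\to-\infty\qquad\text{as }N\to\infty.$$

(b) Let $a_N\to\infty$, and for each $N$ take any procedure that uses at most $N$ evaluations. Then there is a separated noise-free $f$ with $\Pr(\sigma^B\ne\sigma^*)\ge e^{-a_NN}$ for infinitely many $N$.

*Proof.* (a) Let (1) hold with margin $\gamma>0$ on both sides of $\delta$. Put $u=\mathbf 1\{f\le t_0\}$ and $\bar u=\mathbf 1\{A_ru\ge1/2\}$. Then
$$\eta_r:=\|u-\bar u\|_1\le2\|u-A_ru\|_1\to0.$$
Let $X$ count the sampled points at which $u\ne\bar u$. It is a sum of independent indicators, with $EX=L\eta_r$.

Because $\bar u$ is constant on cells, the empirical distribution function of any region at $t_0$ is within $R\eta_r+RX/L$ of the true value. Once $R\eta_r\le\gamma/2$, an error therefore requires $X\ge a:=\gamma L/(2R)$, and $a\ge EX$. The Chernoff bound $\Pr(X\ge a)\le(eEX/a)^a$ gives
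$$\Pr(\sigma^B\ne\sigma^*)\le(2eR\eta_r/\gamma)^{\gamma L/(2R)}.$$
Since $L>N/M$ and $\eta_r\to0$, the claim follows.

(b) Fix two regions $\sigma_1,\sigma_2$, and let $f_i$ be 0 on $\sigma_i$ and 1 elsewhere. If the error probability on $f_2$ is at least $1/2$ for infinitely many $N$, take $f=f_2$.

Otherwise choose $\epsilon_j>0$ with $\sum_j\epsilon_j<\bar\delta/R$. For fixed $j$ and large $N$, take a partition $\Pi_r$ whose number of cells $L$ satisfies $N/\epsilon_j\le L\le MN/\epsilon_j$. Every run visits at most $N$ cells. So there is a union $D_j$ of $N$ cells such that the run on $f_2$ stays in $D_j$ and returns $\sigma_2$ with probability at least
$$\frac12\binom LN^{-1}\ge\frac12\Big(\frac{\epsilon_j}{eM}\Big)^N.$$
Choose $N=N_j$, increasing in $j$, so large that this bound exceeds $e^{-a_NN}$.

Let $f=f_2$ on $\bigcup_jD_j$ and $f=f_1$ elsewhere. Since $\mathbf v(D_j)\le\epsilon_j$, the functions $f$ and $f_1$ differ on less than a fraction $\bar\delta$ of each region. Thus $f$ is separated at $t_0=0$, with $\sigma^*=\sigma_1$. A run that stays in $D_j$ sees the same outputs on $f$ as on $f_2$, which gives the claimed error probability at every $N_j$. □

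## 5 NUMERICAL ILLUSTRATION

The figures in this section are evaluations of Theorem 4, and no simulations were run. Take $\delta=1/2$ and two regions. Let a noise-free function have values distributed uniformly on $[0,1]$ in the first region and on $[\Delta,1+\Delta]$ in the second, where $0<\Delta<1/2$. When both gaps are positive, they sum to $\Delta$. Hence $T^*(P)\le2/\ln(1+\Delta)$ and $T^*(P^0)\ge1/\Delta^2$.

| $\Delta$ | Constant of the algorithm, at most | Constant of any blind procedure, at least |
|---|---|---|
| 0.1 | 21 | 100 |
| 0.01 | 201 | 10,000 |
| 0.001 | 2,001 | 1,000,000 |

These bounds hold in every dimension and for every arrangement of the values within the regions.

Now add independent mean-zero noise bounded by $a<1/2-\Delta$. The gaps at the midpoint $t=(1+\Delta)/2$ are unchanged, and $s_\sigma(t)\le a$. Therefore $T^*(P)\le16/\Delta+32a^2/\Delta^2$, so the constant remains linear in $1/\Delta$ for noise of size up to order $\Delta$.

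## 6 DISCUSSION

We have strengthened convergence in probability to the lowest-quantile region in two settings. For separated black boxes, a modified nested partition algorithm converges almost surely and stops at a prescribed confidence, with the smallest possible leading term in its expected cost. For separated noise-free functions and a fixed budget, stratification gives superexponential convergence, which is the best rate valid for the whole class.

The upper bounds are asymptotic for a fixed black box and are not uniform over boxes. The schedule in Steps 1–4 was chosen to keep the proof short, and its lower-order terms can be large, particularly in high dimension. Alternating its evaluations with those of a bandit method, each run at level $\alpha/2$, retains the guarantees of both within a factor of two. The gain over blind sampling is large when the gaps and the noise are small, and it can vanish when the outputs of different regions do not overlap.

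Theorem 3(c) requires that no bound on the Lipschitz constant be available. With a known bound, a sufficiently fine grid certifies a unique best region without error. Two natural extensions are to find the second-order term of the cost under smoothness assumptions, and to treat an indifference zone in which several regions are acceptable.

## REFERENCES

Agrawal, S., W. M. Koolen, and S. Juneja. 2021. "Optimal Best-Arm Identification Methods for Tail-Risk Measures". In *Advances in Neural Information Processing Systems* 34.

Bakhvalov, N. S. 1959. "On the Approximate Calculation of Multiple Integrals". *Vestnik Moskovskogo Universiteta* 4:3–18.

Chernoff, H. 1959. "Sequential Design of Experiments". *Annals of Mathematical Statistics* 30 (3): 755–770.

Garivier, A., and E. Kaufmann. 2016. "Optimal Best Arm Identification with Fixed Confidence". In *Proceedings of the 29th Conference on Learning Theory*, 998–1027.

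Gu, Y., and C. Rey. 2024. "Deterministic Computation of Quantiles in a Lipschitz Framework". arXiv:2405.10638.

Howard, S. R., and A. Ramdas. 2022. "Sequential Estimation of Quantiles with Applications to A/B Testing and Best-Arm Identification". *Bernoulli* 28 (3): 1704–1728.

Jin, X., M. C. Fu, and X. Xiong. 2003. "Probabilistic Error Bounds for Simulation Quantile Estimators". *Management Science* 49 (2): 230–246.

Lindeman, M., and P. B. Stark. 2012. "A Gentle Introduction to Risk-Limiting Audits". *IEEE Security & Privacy* 10 (5): 42–49.

Linz, D. D., H. Huang, and Z. B. Zabinsky. 2016. "A Quantile-Based Nested Partition Algorithm for Black-Box Functions on a Continuous Domain". In *Proceedings of the 2016 Winter Simulation Conference*.

Massart, P. 1990. "The Tight Constant in the Dvoretzky–Kiefer–Wolfowitz Inequality". *Annals of Probability* 18 (3): 1269–1283.

Nikolakakis, K. E., D. S. Kalogerias, O. Sheffet, and A. D. Sarwate. 2021. "Quantile Multi-Armed Bandits: Optimal Best-Arm Identification and a Differentially Private Scheme". *IEEE Journal on Selected Areas in Information Theory* 2 (2): 534–548.

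Russac, Y., C. Katsimerou, D. Bohle, O. Cappé, A. Garivier, and W. M. Koolen. 2021. "A/B/n Testing with Control in the Presence of Subpopulations". In *Advances in Neural Information Processing Systems* 34.

Shi, L., and S. Ólafsson. 2000. "Nested Partitions Method for Global Optimization". *Operations Research* 48 (3): 390–407.

Shin, D., M. Broadie, and A. Zeevi. 2022. "Practical Nonparametric Sampling Strategies for Quantile-Based Ordinal Optimization". *INFORMS Journal on Computing* 34 (2): 752–768.

Szörényi, B., R. Busa-Fekete, P. Weng, and E. Hüllermeier. 2015. "Qualitative Multi-Armed Bandits: A Quantile-Based Approach". In *Proceedings of the 32nd International Conference on Machine Learning*, 1660–1668.
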